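# Underdetermined Blind Identification of Nearly Quadratically Many Sources With Dependent Amplitudes Under a Gaussian Mixing Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—The two-stage approach to underdetermined blind source separation (BSS) is intended for dependent and nonstationary sources. Its first stage, identification of the mixing matrix, has provable algorithms mainly for independent or very sparse sources. This paper removes both requirements when the mixing matrix is Gaussian. The samples are independent but need not be identically distributed. We assume that the fourth moments of the sources vanish unless their indices pair up, as they do under random signs, and that a matrix formed from the remaining fourth moments is positive definite. For every fixed $\epsilon>0$ and large $n$, a semidefinite program followed by linear algebra then identifies up to $n^{2-\epsilon}$ columns from $n$ sensors, with high probability. Time and sample size are polynomial in $n$, the inverse accuracy and the moment parameters. The assumptions cover Laplacian values with arbitrary supports and amplitude envelopes, provided no source is always silent. They also cover random signs on random supports of density below one third, with arbitrary envelopes fixed in advance. The exponent 2 is optimal for this class of sources: with $n(n+1)/2$ sources, even the distribution of the observations need not determine the matrix.**

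***Index Terms*—Blind source separation (BSS), dependent sources, dictionary learning, identifiability, semidefinite programming, sparse representation.**

## I. Introduction

Underdetermined blind source separation (BSS) asks for $m$ sources from $n<m$ linear mixtures with unknown coefficients. The sparse representation approach first identifies the mixing matrix and then recovers each source vector by 1-norm minimization [1]. Li, Amari, Cichocki and Guan [2] estimated the probability that the second stage succeeds. One of their reasons for preferring this approach to independent component analysis (ICA) is that it should tolerate dependent and nonstationary sources. The second stage does, since its success depends only on supports and signs. Their analysis, however, assumes that the first stage has succeeded. The present paper concerns that stage.

For independent sources, the FOOBI algorithm identifies on the order of $n^2$ generic columns from fourth-order cumulants [3]; see [4]–[6] for robust and related methods. Second-order methods need several distinct covariance matrices, and hence temporal structure [7]. Sources with dependent variances or sign-symmetric moments were studied for square mixing matrices in [8]–[10].

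In dictionary learning, nearly random supports can be handled up to sparsity about $\sqrt n$ [11]. For random dictionaries, uniformly random supports can be handled up to nearly linear sparsity [12]. Sum-of-squares methods [5], [13] allow dependent coefficients, but need the mixed moments to be small compared with the pure ones, and their error bounds are governed by that ratio. Awasthi and Vijayaraghavan [14] raised the problem of arbitrary supports with random values. Their algorithm applies to more general dictionaries than ours, but needs some samples with random supports, and sparsity at most about $\sqrt n$.

We consider the model

$$\boldsymbol x(k)=\boldsymbol A\boldsymbol s(k)+\boldsymbol e(k),\qquad k=1,\dots,K, \tag{1}$$

where $\boldsymbol A=[a_1,\dots,a_m]\in R^{n\times m}$ has unit columns and $3\le n<m$. Only the vectors $\boldsymbol x(k)$ are observed. Define $\boldsymbol W\in R^{m\times m}$ by

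$$W_{ii}=\frac1K\sum_k \mathbb E\, s_i(k)^4,\qquad W_{ij}=\frac3K\sum_k \mathbb E\, s_i(k)^2s_j(k)^2\quad(i\ne j). \tag{2}$$

*Assumption 1:*

1. The pairs $(\boldsymbol s(k),\boldsymbol e(k))$ are independent for different $k$. Given $\boldsymbol s(k)$, the noise has a rotation-invariant law, and may be zero. The sources have finite fourth moments, and $\mathbb E\|\boldsymbol x(k)\|^8\le B$.
2. $\mathbb E[s_i(k)s_j(k)s_p(k)s_q(k)]=0$ unless the indices coincide in pairs.
3. $\boldsymbol W\succeq\lambda \boldsymbol I$ for some $\lambda>0$.

The second condition holds whenever the signs are uniformly random and independent of the magnitudes. For independent zero-mean sources, the third holds when all excess kurtoses are positive. It survives multiplication of such sources by arbitrary nonzero amplitude envelopes, so the off-diagonal entries of $\boldsymbol W$ need not be small.

We prove that one algorithm identifies $\boldsymbol A$ under Assumption 1, for most Gaussian matrices with $m\le n^{2-\epsilon}$ (Theorems 1 and 2). We also prove that this is impossible for $m\ge n(n+1)/2$ (Theorem 3). To our knowledge, no polynomial-time guarantee for this class of sources was available even for $m=2n$.

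*Remark 1:* The fourth moment of the observations is a quartic form. Under Assumption 1 it is a sum of squares of quadratic forms from the span of the forms $\langle a_i,y\rangle^2$. A quartic has many Gram matrices, and we show that the one of least trace reveals this span. Gram matrices were used for related decompositions in [15]. Trace minimization with an iteratively built dual certificate comes from matrix completion [16], [17]. Diagram expansions have been used to build certificates for random tensors [18] and to obtain almost orthogonal bases of invariant polynomials [19]. The last two steps of our algorithm adapt FOOBI. The main new step is the construction of an exact certificate throughout the range $m\le n^{2-\epsilon}$.

Section II treats a given mixing matrix, and Section III a random one. Section IV gives examples and Section V concludes. The longer proofs are in the appendices.

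## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. Let $\mathbb V$ be the space of traceless symmetric $n\times n$ matrices, and let $X^\circ$ be the orthogonal projection of $X$ onto $\mathbb V$. Operators on $\mathbb V$ are regarded as fourth-order tensors, with $(X\otimes Y)(Y')=\langle Y,Y'\rangle X$. Let $\mathbb S$ be the space of symmetric operators on $\mathbb V$.

Let $\mathbb H\subset\mathbb S$ be the space of totally symmetric fourth-order tensors whose contraction over two indices is zero. The orthogonal projection $\mathcal H$ onto $\mathbb H$ is unaffected by permutations of the four indices, and annihilates every tensor $I\otimes X$.

If $U$ is totally symmetric and $\tau_{ab}=\sum_cU_{abcc}$, the classical formula for harmonic projection [20] gives, for $X,Y\in\mathbb V$,

$$\langle\mathcal HU,X\otimes Y\rangle=\langle U,X\otimes Y\rangle-\frac{4\,{\rm tr}(\tau XY)}{n+4}+\frac{2\,{\rm tr}(\tau)\langle X,Y\rangle}{(n+2)(n+4)}. \tag{3}$$

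The symmetrization of $X\otimes Y$ has $\tau=(XY+YX)/3$. Hence, for $X,Y,X',Y'\in\mathbb V$,

$$\begin{aligned}6\langle\mathcal H(X\otimes Y),X'\otimes Y'\rangle={}&\langle X,X'\rangle\langle Y,Y'\rangle+\langle X,Y'\rangle\langle Y,X'\rangle+4\,{\rm tr}(XX'YY')\\&-\frac{4\langle XY+YX,\,X'Y'+Y'X'\rangle}{n+4}+\frac{8\langle X,Y\rangle\langle X',Y'\rangle}{(n+2)(n+4)}.\end{aligned} \tag{4}$$

Put $q_i=(a_ia_i^T)^\circ$ and $\Gamma_{ij}=\langle q_i,q_j\rangle$. Let $P$ be the orthogonal projector of $\mathbb V$ onto $\mathbb Q={\rm span}\{q_i\}$, and let $P^\perp=I-P$.

In the expected fourth power of (1), every term containing noise either vanishes or has a factor $I$. Assumption 1 therefore gives

$$T:=\mathcal H\Big(\frac1K\sum_k\mathbb E\,\boldsymbol x(k)^{\otimes4}\Big)=\mathcal HG^*,\qquad G^*=\sum_{i,j}W_{ij}\,q_i\otimes q_j. \tag{5}$$

For a symmetric matrix $X$, define $L_X\in\mathbb S$ by $\langle L_X,Y\otimes Y'\rangle={\rm tr}(XYY')$. These operators form a space $\mathbb L$ orthogonal to $\mathbb H$. Put $\mathbb K=\mathbb H\oplus\mathbb L$. Formula (3) with $U=a_i^{\otimes4}$ shows that $q_i\otimes q_i\in\mathbb K$.

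*Algorithm 1:* The inputs are the observations and $\lambda$.

1. Compute $\hat T=\mathcal H\big(K^{-1}\sum_k\boldsymbol x(k)^{\otimes4}\big)$.
2. Find a solution $\hat G$ of the semidefinite program
$$\min\ {\rm tr}\,G+2n\|\mathcal HG-\hat T\|,\quad\text{s. t. } G\in\mathbb S,\ G\succeq0. \tag{6}$$
3. Let $\hat P$ project onto the eigenvectors of $\hat G$ with eigenvalue above $\lambda/4$. Its rank is the estimate of $m$.
4. Find orthonormal eigenvectors $\hat J_1,\dots,\hat J_m\in\mathbb S$ for the $m$ lowest eigenvalues of the quadratic form
$$\Delta\mapsto\|\Delta-\hat P\Delta\hat P\|^2+{\rm dist}(\hat P\Delta\hat P,\mathbb K)^2. \tag{7}$$
5. Simultaneously diagonalize two random combinations of the $\hat J_k$, as in Appendix I. This gives $m$ matrices in $\mathbb V$. For each, output a unit eigenvector for the eigenvalue of largest absolute value.

*Definition 1:* The matrix $\boldsymbol A$ is *regular* if the following hold.

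- (R1) The eigenvalues of $\Gamma$ lie in $[1/2,2]$.
- (R2) $\|\mathcal H\Delta\|\ge\frac12\|\Delta\|$ for every $\Delta\in\mathbb S$ with $P^\perp\Delta P^\perp=0$.
- (R3) ${\rm dist}(\Delta,\mathbb K)\ge\frac12\|\Delta\|$ for every $\Delta=\sum_{i\ne j}D_{ij}q_i\otimes q_j$ with $D$ symmetric.
- (R4) Some $Z\in\mathbb H$ satisfies $Z(q_i)=q_i$ for all $i$, and $\|P^\perp ZP^\perp\|_{\rm op}\le\frac12$.

These conditions do not involve the sources.

*Theorem 1:* Let $\boldsymbol A$ be regular and let Assumption 1 hold.

1. If $\|\hat T-T\|\le\delta$, and $\hat G$ is feasible for (6) with objective value within $\delta$ of the minimum, then $\|\hat G-G^*\|\le40n\delta$. In particular, $G^*$ is the unique solution when $\hat T=T$.
2. There is an absolute constant $C$ with the following property. Let $\theta,\beta\in(0,1)$ and
$$K\ge B\lambda^{-2}\big(n/(\theta\beta)\big)^{C}.$$
With probability at least $1-\beta$, Algorithm 1 finds $m$ and returns every column within distance $\theta$, up to signs and order. It runs in time polynomial in $n$ and $K$.

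Appendix I contains the proof.

## III. Identifiability Under a Random Mixing Matrix

The main result is that regularity is typical up to nearly $n^2$ sources.

*Theorem 2:* Fix $\epsilon,D>0$. Let $n\ge n_0(\epsilon,D)$ and $n<m\le n^{2-\epsilon}$. Let $\boldsymbol A$ be obtained by normalizing the columns of a matrix with independent standard Gaussian entries. Then $\boldsymbol A$ is regular with probability at least $1-n^{-D}$.

On this event, Theorem 1 applies to all sources satisfying Assumption 1, including those whose distribution is chosen with knowledge of $\boldsymbol A$.

Let $g=[g_1,\dots,g_m]$ be the Gaussian matrix. In the proof of Theorem 2 and its lemmas, we take $a_i=g_i/\sqrt n$. This does not affect (R2)–(R4), and changes the eigenvalues in (R1) by factors $1+o(1)$. Put

$$\eta=\sqrt m/n,\qquad\text{so that}\quad n^{-1/2}\le\eta\le n^{-\epsilon/2}.$$

An event is *overwhelming* if it fails with probability at most $n^{-D}$ for every fixed $D$ and large $n$. We write $\xi\prec\rho$ if $\{|\xi|\le n^\gamma\rho\}$ is overwhelming for every fixed $\gamma>0$. All constants depend only on $\epsilon$, $\gamma$, $D$ and bounds on polynomial degrees.

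A polynomial $U(g)$ with values in $(R^n)^{\otimes k}$ is called *invariant* if

$$U(Og\Sigma)=O^{\otimes k}U(g)$$

for every orthogonal $O$ and every signed permutation matrix $\Sigma$. All invariant polynomials below have bounded degree.

The first lemma says that an invariant tensor has small operator norm, apart from a few product terms.

*Lemma 1:* Let $U$ be an invariant polynomial with $\|U\|\prec\rho$.

1. If $U$ takes values in $\mathbb V$, then $\|U\|_{\rm op}\prec\rho/\sqrt n$.
2. If $U$ takes values in $\mathbb H$, then
$$U=U_1+\sum_\nu c_\nu\,\mathcal H(F_\nu\otimes F'_\nu),\qquad\|U_1\|_{\rm op}\prec\rho/\sqrt m. \tag{8}$$
The sum has boundedly many terms, and the $c_\nu\prec\rho$ are deterministic. The $F_\nu,F'_\nu$ are invariant polynomials with values in $\mathbb V$ and norms $\prec1$.

Lemma 1 is proved in Appendix II.

Next we consider the linear equations in (R4). For $\boldsymbol Y=(Y_1,\dots,Y_m)\in\mathbb V^m$, define

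$$\mathcal B\boldsymbol Y=\mathcal H\sum_iq_i\otimes Y_i,\qquad\mathcal N=6\mathcal B^*\mathcal B,\qquad\Theta=\sum_iq_i\otimes q_i.$$

Then $\mathcal B^*Z=(Z(q_i))_i$, so the equations read $\mathcal B^*Z=\boldsymbol q$, where $\boldsymbol q=(q_i)_i$. Both $\boldsymbol q$ and the range of $\mathcal B^*$ lie in

$$\mathcal C=\{\boldsymbol Y:\langle Y_i,q_j\rangle=\langle Y_j,q_i\rangle\text{ for all }i,j\}.$$

In particular, $\mathcal N$ maps $\mathcal C$ into itself. Define polynomials $\chi$ and $\psi$ by

$$\chi(z)=(1-z)(1-z/2)(1-z/3)(1-z/6)=1-z\psi(z).$$

*Lemma 2:* Conditions (R1)–(R3) hold on an overwhelming event. Moreover,

$$\|\Theta-P\|_{\rm op}\prec\eta,\qquad\|\chi(\mathcal N)|_{\mathcal C}\|_{\rm op}\prec\eta, \tag{9}$$

and $Z_0=\mathcal B\boldsymbol q$ satisfies

$$\|\boldsymbol q-\mathcal B^*Z_0\|\prec\eta\sqrt m,\qquad\|P^\perp Z_0P^\perp\|_{\rm op}\prec\eta^2. \tag{10}$$

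Lemma 2 is proved in Appendix III. Note that (R1) gives $\|\mathcal B\|_{\rm op}\le\sqrt2$.

The residual of $Z_0$ may have norm $\eta\sqrt m=m/n$. A correction of this Euclidean size could destroy the operator norm bound in (R4). The third lemma modifies the correction so that it does not.

*Lemma 3:* Let $U$ be an invariant polynomial with values in $\mathbb H$ and $\|U\|\prec\rho$. There is an invariant polynomial $U'$ with values in $\mathbb H$ such that

$$\|P^\perp U'P^\perp\|_{\rm op}\prec\rho/\sqrt m,\qquad\|\mathcal B^*(U-U')\|\prec\rho\eta. \tag{11}$$

Lemma 3 is proved in Appendix IV.

*Proof of Theorem 2:* Only (R4) remains. We construct invariant polynomials $Z_t$ with values in $\mathbb H$, whose residuals $\boldsymbol Y^{(t)}=\boldsymbol q-\mathcal B^*Z_t\in\mathcal C$ satisfy

$$\|\boldsymbol Y^{(t)}\|\prec\sqrt m\,\eta^{t+1},\qquad\|P^\perp Z_tP^\perp\|_{\rm op}\prec\eta. \tag{12}$$

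For $t=0$ this follows from (10). Given $Z_t$, put $U=6\mathcal B\psi(\mathcal N)\boldsymbol Y^{(t)}$. The maps $\mathcal B$ and $\mathcal B^*$ are polynomial in $g$ and respect the symmetries. Hence $U$ is an invariant polynomial, and $\|U\|\prec\sqrt m\,\eta^{t+1}$.

Take $U'$ from Lemma 3 and put $Z_{t+1}=Z_t+U'$. Then

$$\boldsymbol Y^{(t+1)}=\chi(\mathcal N)\boldsymbol Y^{(t)}+\mathcal B^*(U-U'),$$

so (9) and (11) give (12) for $t+1$.

Stop at $t=\lceil2/\epsilon\rceil$. The degrees are then bounded in terms of $\epsilon$, and $\|\boldsymbol Y^{(t)}\|\prec\eta$. Since $\mathcal N\psi(\mathcal N)=I-\chi(\mathcal N)$, (9) shows that $\mathcal N$ has an inverse of bounded norm on $\mathcal C$. Therefore

$$Z=Z_t+6\mathcal B\mathcal N^{-1}\boldsymbol Y^{(t)}$$

satisfies $\mathcal B^*Z=\boldsymbol q$ exactly, and $\|P^\perp ZP^\perp\|_{\rm op}\prec\eta\le n^{-\epsilon/2}$. □

The exponent in Theorem 2 cannot be improved by any method.

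*Theorem 3:* Let $m\ge n(n+1)/2$. For almost every $\boldsymbol A$ with unit columns, there are stationary noise-free sources satisfying Assumption 1 with the following property. Every sufficiently close $\boldsymbol A'$ with unit columns produces observations with exactly the same law, from other sources satisfying Assumption 1.

The proof is in Appendix V.

We now check Assumption 1 for amplitude-modulated sparse and Laplacian sources, the two kinds considered in [2]. Let

$$s_i(k)=r_i(k)\,\xi_i(k),$$

where the vectors $\boldsymbol\xi(k)$ are independent and the envelopes $r_i(k)\ge0$ are arbitrary fixed numbers. Random envelopes independent of the $\boldsymbol\xi(k)$ are covered by conditioning, whatever their dependence across sources and time. Put

$$M_{ij}=\frac1K\sum_kr_i(k)^2r_j(k)^2,\qquad\mu=\min_iM_{ii}.$$

The matrix $M$ is positive semidefinite.

*Case a:* The vector $\boldsymbol\xi(k)$ has independent uniform signs on a uniformly random support of size $l\ge1$. Put $\pi_1=l/m$ and $\pi_2=l(l-1)/(m(m-1))$. Then

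$$\boldsymbol W=3\pi_2M+(\pi_1-3\pi_2)\,{\rm diag}(M). \tag{13}$$

If $3(l-1)<m-1$ and $\mu>0$, we may take $\lambda=(\pi_1-3\pi_2)\mu$.

*Case b:* The entries $\xi_i(k)$ are independent, with mean zero, variance one, bounded eighth moments and fourth moment $3+\kappa$. Then

$$\boldsymbol W=3M+\kappa\,{\rm diag}(M). \tag{14}$$

If $\kappa>0$ and $\mu>0$, we may take $\lambda=\kappa\mu$. The Laplacian distribution has $\kappa=3$.

The second stage can now be run with the estimated matrix.

*Corollary 1:* Let $\boldsymbol A$ be regular and of rank $n$, and let Assumption 1 hold with fixed $B,\lambda$ for all large $K$. Suppose that $\boldsymbol s^*$ is the unique solution of least 1-norm of $\boldsymbol{As}=\boldsymbol{As}^*$. Let $\hat{\boldsymbol A}$ be the output of Algorithm 1. As $K\to\infty$, any solution of least 1-norm of $\hat{\boldsymbol A}\boldsymbol s=\boldsymbol{As}^*$ converges in probability to $\boldsymbol s^*$, up to signs and order.

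*Proof:* By Theorem 1 it suffices to treat a deterministic sequence $\hat{\boldsymbol A}\to\boldsymbol A$. The vector $\boldsymbol s^*+\hat{\boldsymbol A}^+(\boldsymbol A-\hat{\boldsymbol A})\boldsymbol s^*$ is eventually feasible and tends to $\boldsymbol s^*$. Hence the minimizers are bounded, and each limit point solves $\boldsymbol{As}=\boldsymbol{As}^*$ with 1-norm at most $\|\boldsymbol s^*\|_1$. By uniqueness it equals $\boldsymbol s^*$. □

Thus the blind procedure recovers, in the limit, every source vector that 1-norm minimization recovers with the normalized matrix known. When $m\ge3n$, Case a covers every sparsity $l\le n$.

## IV. Examples

The following examples show what the positivity assumption allows and why it is needed.

*Example 1:* In Case b, take no noise, Laplacian values and $r_i(k)\in\{0,1\}$. An adversary who knows $\boldsymbol A$ may choose all supports in advance, of any sizes. Groups of sources may always be active together. If each source is active in a fraction at least $n^{-c}$ of the samples, then $\lambda\ge3n^{-c}$ and $B=O(m^8)$, so time and sample size are polynomial. This answers the arbitrary-support question of [14] for Gaussian dictionaries and values with positive excess kurtosis.

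*Example 2:* In Case b, take Gaussian values, so that $\boldsymbol W=3M$. Positivity holds exactly when the $m$ variance profiles $(r_i(k)^2)_k$ are linearly independent. The variances may change at every sample, so no covariance matrix of a stationary segment is required.

*Example 3:* Two independent sources with values $\pm1$ have $\boldsymbol W=\begin{bmatrix}1&3\\3&1\end{bmatrix}$, which is nonsingular but indefinite. The same observations arise from the columns $a_1+a_2$ and $a_1-a_2$, with exactly one source active at a time. Hence positivity cannot be weakened to nonsingularity.

*Example 4:* In Case a, take $r_i(k)=1$ and $3(l-1)=m-1$. By (13),

$$\mathbb E\langle\boldsymbol{As},y\rangle^4=3\pi_2\,(y^T\boldsymbol{AA}^Ty)^2.$$

The moments up to order four then depend only on $\boldsymbol{AA}^T$. Every method based on these moments therefore fails at the boundary of the range in Case a.

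## V. Concluding Remarks

For Gaussian mixing matrices, underdetermined identification does not require independent sources. Paired fourth moments and one positivity condition suffice for up to $n^{2-\epsilon}$ sources, and they cannot suffice for $n(n+1)/2$ sources. This supplies the first stage that the recoverability analysis of [2] presupposes, for a broad class of dependent and nonstationary sources.

Theorem 2 is asymptotic, and its proof uses rotation invariance, so it does not cover the uniformly distributed entries of [2]. For any particular matrix, however, regularity can be checked by linear algebra and one semidefinite program. We have not optimized the polynomial in Theorem 1. Whether regularity persists up to $m=cn^2$ remains open.

## Appendix I
## Proof of Theorem 1

1. Put $\Delta=\hat G-G^*$ and $\Delta_\perp=P^\perp\hat GP^\perp\succeq0$. The certificate in (R4) satisfies $\|Z\|\le n$, $I-Z\succeq\frac12P^\perp$ and $\langle I-Z,G^*\rangle=0$. Hence

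$${\rm tr}\,\Delta=\langle I-Z,\hat G\rangle+\langle Z,\mathcal H\Delta\rangle\ge\tfrac12{\rm tr}\,\Delta_\perp-n\|\mathcal H\Delta\|.$$

Comparing the objective values at $\hat G$ and $G^*$ gives

$${\rm tr}\,\Delta+2n(\|\mathcal H\Delta\|-\delta)\le2n\delta+\delta.$$

Together these yield $\frac12{\rm tr}\,\Delta_\perp+n\|\mathcal H\Delta\|\le5n\delta$. Thus $\|\Delta_\perp\|\le10n\delta$ and $\|\mathcal H\Delta\|\le5\delta$. Applying (R2) to $\Delta-\Delta_\perp$ gives

$$\|\Delta\|\le2(5\delta+10n\delta)+10n\delta\le40n\delta.$$

2. Independence gives $\mathbb E\|\hat T-T\|^2\le B/K$. With probability at least $1-\beta/2$, part 1 therefore applies with $\delta=(2B/(K\beta))^{1/2}$. Put $\omega=n\delta/\lambda$, which is at most $(\theta\beta/n)^{C'}$ for any prescribed $C'$ once $C$ is large.

By (R1), $G^*$ has range $\mathbb Q$ and its nonzero eigenvalues are at least $\lambda/2$. The Weyl and Davis–Kahan inequalities show that $\hat P$ has rank $m$ and $\|\hat P-P\|_{\rm op}=O(\omega)$.

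Consider (7) with $P$ in place of $\hat P$, and let $\mathbb J={\rm span}\{q_i\otimes q_i\}\subset\mathbb K$. Any $\Delta=P\Delta P$ is the sum of an element of $\mathbb J$ and an off-diagonal part $\Delta_o$ as in (R3). Thus

$${\rm dist}(\Delta,\mathbb K)\ge\tfrac12\|\Delta_o\|\ge\tfrac12{\rm dist}(\Delta,\mathbb J).$$

The form therefore has kernel $\mathbb J$, and its other eigenvalues are at least $1/4$. By Davis–Kahan again, the $\hat J_k$ are within $O(\omega)$ of an orthonormal basis $J_k=\sum_iH_{ki}\,q_i\otimes q_i$ of $\mathbb J$.

The Gram matrix of the $q_i\otimes q_i$ is the entrywise square of $\Gamma$, with eigenvalues in $[1/4,4]$. Hence the singular values of $H$ lie in $[1/2,2]$.

Let $Q:R^m\to\mathbb V$ have columns $q_i$. For independent standard Gaussian vectors $\xi,\zeta$, put $J_\xi=\sum_k\xi_kJ_k$ and $J_\zeta=\sum_k\zeta_kJ_k$. Then

$$J_\xi J_\zeta^+=Q\,{\rm diag}(z_i)\,Q^+,\qquad z_i=\frac{(H^T\xi)_i}{(H^T\zeta)_i}. \tag{15}$$

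Step 5 computes the eigenvectors for the nonzero eigenvalues of the empirical version of (15), with the pseudoinverse truncated to rank $m$. This is the standard simultaneous diagonalization method analyzed in [21].

By Gaussian tail and density bounds, there is an absolute $c$ such that the following holds with probability at least $1-\beta/2$: all the numbers $|(H^T\zeta)_i|$, $|z_i|$ and $|z_i-z_j|$, $i\ne j$, lie between $(\beta/n)^c$ and $(n/\beta)^c$. Since $Q$ is well conditioned, perturbation of the pseudoinverse and of these simple eigenvectors gives each $\pm q_i/\|q_i\|$ with error $(n/\beta)^{O(1)}\omega$.

Finally, $q_i$ has eigenvalue $1-1/n$ on $a_i$ and $-1/n$ on its orthogonal complement. We thus obtain $\pm a_i$ with the same order of error, which is at most $\theta$. Program (6) is strictly feasible and its solutions have trace at most $2n\|\hat T\|$, so it can be solved to the required accuracy in polynomial time. □

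## Appendix II
## Proof of Lemma 1

A *Wick polynomial* of order $d$ with coefficient tensor $\mathcal A$ is

$$\Phi(\mathcal A)=\sum_{p_1,\dots,p_d}\mathcal A_{p_1\cdots p_d}:\!g_{p_1}\cdots g_{p_d}\!:,$$

where each $p_t$ indexes an entry of $g$. The coefficients may themselves be tensors. We call the $d$ positions *slots*. We use three known facts, for bounded degree and dimensions polynomial in $n$.

- (G1) All moments of the Euclidean norm of a Gaussian polynomial are equivalent, with constants depending only on the degree and the orders of the moments [22]. By the Markov and Paley–Zygmund inequalities, $\|U\|\prec\rho$ is equivalent to $(\mathbb E\|U\|^2)^{1/2}\prec\rho$.
- (G2) Every polynomial is uniquely a sum of Wick polynomials with coefficients symmetric in the slots. Different orders are orthogonal. For equal orders, $\mathbb E\langle\Phi(\mathcal A),\Phi(\mathcal A')\rangle=\sum_\pi\langle\mathcal A,\pi\mathcal A'\rangle$, summed over permutations of the slots. The product $\Phi(\mathcal A)\otimes\Phi(\mathcal A')$ is the sum, over partial pairings between the two sets of slots, of the Wick polynomials of the contracted tensors [22].
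- (G3) Suppose that $\Phi(\mathcal A)$ is matrix valued. A *flattening* of $\mathcal A$ adjoins each slot to the row index or to the column index. Then $\|\Phi(\mathcal A)\|_{\rm op}\prec\sigma$, where $\sigma$ is the largest operator norm of a flattening.

Fact (G3) is the iterated noncommutative Khintchine inequality [23], [24]. That inequality concerns independent copies $g^{(1)},\dots,g^{(d)}$ in the slots. It passes to Wick polynomials by Jensen's inequality, because

$$:\!g_{p_1}\cdots g_{p_d}\!:\ =d^{d/2}\,\mathbb E\big[g^{(1)}_{p_1}\cdots g^{(d)}_{p_d}\,\big|\,g\big],\qquad g=d^{-1/2}\sum_tg^{(t)}.$$

*Diagrams.* Call the $k$ output indices of an invariant polynomial its *legs*. A *diagram* $\alpha$ consists of two structures:

- a partition of the slots into sets of even size, called *vertices*;
- a perfect matching of all slots and legs, whose pairs are called *edges*.

Each slot carries an index in $\{1,\dots,m\}$ and an index in $\{1,\dots,n\}$. Let $\mathcal A_\alpha$ be the indicator that the first indices agree within each vertex and the second indices agree along each edge, scaled to norm one. Put $\Phi_\alpha=\Phi(\mathcal A_\alpha)$. This is an invariant polynomial, and $\|\Phi_\alpha\|\prec1$.

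Tensors invariant under the orthogonal group are spanned by perfect matchings [25]. Tensors invariant under signed permutations are spanned by partitions into even sets. Applying this to the unique coefficients in (G2), we obtain

$$U=\sum_\alpha c_\alpha\Phi_\alpha,$$

with one diagram from each class under permutations of the slots. The number of classes is bounded.

Two normalized indicator tensors over an index set of size $N$, with $v$ and $v'$ blocks, have inner product $N^{w-(v+v')/2}$. Here $w$ is the number of blocks of their finest common coarsening. This is at most $N^{-1/2}$ unless the partitions coincide. By (G2), the Gram matrix of the $\Phi_\alpha$ thus has diagonal entries at least 1 and off-diagonal entries $O(n^{-1/2})$. Hence $\sum c_\alpha^2\le2\,\mathbb E\|U\|^2$ for large $n$, and $c_\alpha\prec\rho$.

The tensor $\mathcal A_\alpha$ is a product of diagonal tensors, one for each vertex and each edge. Call a vertex or edge *split* by a flattening if it has members on both sides. If $v$ vertices and $e$ edges are split, the flattening has operator norm

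$$m^{-v/2}n^{-e/2}. \tag{16}$$

Vertices and edges divide the slots and legs into connected components. Each component has an even number of members and an even number of slots, and hence an even number of legs.

*Part 1.* The two legs lie in one component and on opposite sides of every flattening. Some vertex or edge is therefore split. Since $m>n$, (16) and (G3) give $\|\Phi_\alpha\|_{\rm op}\prec n^{-1/2}$.

*Part 2.* Suppose that a flattening divides a component, leaving an even number of its legs on each side. If no vertex is split, each side of the component has an even number of members. The number of its split edges is then even and positive. In either case, (16) is at most

$$\max(m^{-1/2},n^{-1})=m^{-1/2}. \tag{17}$$

Now write $U=\mathcal HU=\sum c_\alpha\mathcal H\Phi_\alpha$. There are two kinds of diagrams.

First, all four legs may lie in one component. Then (17) applies to every division of the legs into two pairs, so the symmetrization $S$ of $\Phi_\alpha$ has $\|S\|_{\rm op}\prec m^{-1/2}$ as an $n^2\times n^2$ matrix. Its contraction satisfies $\|\tau\|_{\rm op}\le n\|S\|_{\rm op}$. By (3),

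$$\|\mathcal H\Phi_\alpha\|_{\rm op}\le7\|S\|_{\rm op}\prec m^{-1/2}.$$

Otherwise, some component $\alpha'$ has exactly two legs. Let $\alpha''$ be the rest of the diagram. Up to the order of the legs, (G2) expresses $\Phi_{\alpha'}\otimes\Phi_{\alpha''}-\Phi_\alpha$ as a sum over nonempty pairings.

For each pairing, flatten $\mathcal A_{\alpha'}$ with its paired slots on one side, and everything else on the other. Since $\|\mathcal A_{\alpha''}\|=1$, the norm of the contracted tensor is at most the operator norm of this flattening. By (17), it is at most $m^{-1/2}$. Thus (G1) and (G2) give

$$\|\mathcal H\Phi_\alpha-\mathcal H(\Phi_{\alpha'}^\circ\otimes\Phi_{\alpha''}^\circ)\|\prec m^{-1/2}.$$

Collect these errors and the diagrams of the first kind, with their coefficients, in $U_1$. This proves (8). □

## Appendix III
## Proof of Lemma 2

Put $u_i=a_i/\|a_i\|$. Standard Gaussian bounds give, uniformly in $i\ne j$,

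$$\|a_i\|^2-1\prec n^{-1/2},\qquad\langle a_i,a_j\rangle\prec n^{-1/2},\qquad\Big\|\sum_ia_ia_i^T\Big\|_{\rm op}\prec\frac mn. \tag{18}$$

Consequently $\|\sum_iq_i^2\|_{\rm op}\prec m/n$ and $\|q_i^2-u_iu_i^T\|_{\rm op}\prec n^{-1/2}$.

*Step 1: Two random matrices.* Let $\Xi$ be the $mn\times mn$ matrix whose block $(j,i)$ is $q_iq_j$ for $i\ne j$, with zero diagonal blocks. We claim that

$$\|\Gamma-I\|_{\rm op}\prec\eta,\qquad\|\Xi\|_{\rm op}\prec\eta. \tag{19}$$

Each $q_i$ is a Wick polynomial of order two in $g_i$. Thus, for $i\ne j$, the expressions

$$\begin{aligned}\Gamma_{ij}&=n^{-2}\langle g_i,g_j\rangle^2-n^{-3}\|g_i\|^2\|g_j\|^2,\\(q_iq_j)_{ab}&=n^{-2}g_{ia}\langle g_i,g_j\rangle g_{jb}-n^{-3}\|g_i\|^2g_{ja}g_{jb}-n^{-3}\|g_j\|^2g_{ia}g_{ib}+n^{-4}\|g_i\|^2\|g_j\|^2\delta_{ab}\end{aligned}$$

equal their Wick versions. Extend the Wick versions to $i=j$. Deleting diagonal blocks at most doubles the operator norm, so it suffices to apply (G3) to each extended term.

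In a flattening, the free index $i$ and its two slots form a vertex, and likewise for $j$. The two free indices lie on opposite sides. An unsplit vertex contributes a factor $\sqrt m$, an unsplit edge contributes $\sqrt n$, and anything split contributes 1.

- In the first term of $\Gamma$, if both vertices are unsplit then both edges are split, giving $m/n^2$. Otherwise the norm is at most $\sqrt m\,n/n^2=\eta$. The second term gives at most $mn/n^3$.
- In the first term of $\Xi$, the row index is $(j,a)$ and the column index is $(i,b)$. If vertex $i$ is unsplit, the edge at $a$ is split. The same holds for $j$ and $b$. If both vertices are unsplit, all three edges are split. With two, one or no unsplit vertices, the norm is thus at most $m/n^2$, $\eta$ or $n^{-1/2}$, respectively.
- In the second term of $\Xi$, an unsplit vertex $j$ forces the edge at $b$ to be split. The norm is at most $n^{-3}\max(mn,\sqrt m\,n^{3/2})\le\eta$. The third term is symmetric to the second, and the fourth gives at most $mn/n^4$.

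The diagonal of $\Gamma$ is controlled by (18). This proves (19), and hence (R1) and $\|\Theta-P\|_{\rm op}\prec\eta$.

*Step 2: The operator $\mathcal N$.* Apply (4) with $(X,Y,X',Y')=(q_i,Y_i,q_j,Y'_j)$ and sum over $i,j$. With $e_c$ the coordinate vectors,

$$\sum_{i\ne j}{\rm tr}(q_iq_jY_iY_j')=\sum_c\sum_{i\ne j}(Y_j'e_c)^Tq_iq_j(Y_ie_c),$$

which is at most $\|\Xi\|_{\rm op}\|\boldsymbol Y\|\|\boldsymbol Y'\|$ in absolute value. Also,

$$\Big\|\sum_iq_iY_i\Big\|^2\le\Big\|\sum_iq_i^2\Big\|_{\rm op}\|\boldsymbol Y\|^2,\qquad\Big(\sum_i\langle q_i,Y_i\rangle\Big)^2\le\|\boldsymbol q\|^2\|\boldsymbol Y\|^2. \tag{20}$$

The last two terms of (4) thus contribute bilinear forms of norm $\prec\eta^2$. Therefore, up to a bilinear form of norm $\prec\eta$,

$$\langle\boldsymbol Y',\mathcal N\boldsymbol Y\rangle=\sum_{i,j}\Gamma_{ij}\langle Y_i,Y_j'\rangle+\sum_{i,j}\langle q_i,Y_j'\rangle\langle Y_i,q_j\rangle+4\sum_i\langle Y_iu_i,Y_i'u_i\rangle. \tag{21}$$

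Let $\Pi_i$ project onto $\{u_iv^T+vu_i^T:v\perp u_i\}$, and let $\Pi_i'$ project onto the line through $q_i$. For $Y\in\mathbb V$,

$$\|Yu_i\|^2=\tfrac12\|\Pi_iY\|^2+(1-1/n)\|\Pi_i'Y\|^2. \tag{22}$$

Uniformly over unit vectors $v\perp u_i$, (18) gives

$$\sum_j\langle u_iv^T+vu_i^T,q_j\rangle^2=4\sum_{j\ne i}\langle u_i,a_j\rangle^2\langle v,a_j\rangle^2\prec\eta^2.$$

By (R1), it follows that $\|P\Pi_i\|_{\rm op}\prec\eta$.

*Step 3: Conditions (R2) and (R3).* Suppose that $P^\perp\Delta P^\perp=0$. The operator $V=P\Delta P+2P\Delta P^\perp$ has symmetric part $\Delta$ and range in $\mathbb Q$. Thus $V=\sum_iq_i\otimes Y_i$ with $\|\boldsymbol Y\|=O(\|\Delta\|)$.

For $\boldsymbol Y'=\boldsymbol Y$, the first two sums in (21) add up to $\|V\|^2+\langle V,V^*\rangle=2\|\Delta\|^2$. Hence

$$6\|\mathcal H\Delta\|^2=(2+o(1))\|\Delta\|^2+4\sum_i\|Y_iu_i\|^2, \tag{23}$$

which proves (R2).

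For $\Delta$ as in (R3), we have $Y_i=\sum_{j\ne i}D_{ij}q_j$. By (19) and the bound on $P\Pi_i$, both $\Pi_iY_i$ and $\Pi_i'Y_i$ have norm $o(\|Y_i\|)$. Then (22) and (23) give

$$\|\mathcal H\Delta\|^2=(1/3+o(1))\|\Delta\|^2.$$

If $X$ has eigenvalues $x_a$, testing $L_X$ on the off-diagonal matrices of its eigenbasis gives

$$\|L_X\|^2\ge\tfrac14\sum_{a<b}(x_a+x_b)^2\ge\tfrac{n-2}4\|X\|^2.$$

Since $\langle\Delta,L_X\rangle={\rm tr}(X\sum_iq_iY_i)$, (20) shows that the projection of $\Delta$ onto $\mathbb L$ has norm $o(\|\Delta\|)$. Hence ${\rm dist}(\Delta,\mathbb K)^2=(2/3+o(1))\|\Delta\|^2$, proving (R3).

*Step 4: The remaining estimates.* For $\boldsymbol Y\in\mathcal C$, the second sum in (21) equals $\sum_j\langle\Theta Y_j,Y_j'\rangle$. On $\mathcal C$, the operator $\mathcal N$ therefore differs by an operator of norm $\prec\eta$ from the block diagonal operator $\mathcal N_0$ with blocks

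$$I+(P-\Pi_i')+2\Pi_i+5\Pi_i'.$$

The three projectors $P-\Pi_i'$, $\Pi_i$ and $\Pi_i'$ have pairwise products of norm $\prec\eta$. Since $\chi$ vanishes at $1,2,3,6$, expansion gives $\|\chi(\mathcal N_0)\|_{\rm op}\prec\eta$.

Because $\mathcal N$ preserves $\mathcal C$, induction gives $\|(\mathcal N^k-\mathcal N_0^k)|_{\mathcal C}\|_{\rm op}\prec\eta$ for $k\le4$. This proves (9). Since $\mathcal N_0\boldsymbol q=6\boldsymbol q$, it also gives the first bound in (10).

Finally, $Z_0=\mathcal H\sum_ia_i^{\otimes4}$. The restriction of $\sum_ia_i^{\otimes4}$ to $\mathbb V$ is $\Theta$, and its contraction has operator norm $\prec m/n$. By (3), $\|Z_0-\Theta\|_{\rm op}\prec m/n^2$. As $P^\perp\Theta=0$, the second bound in (10) follows. □

## Appendix IV
## Proof of Lemma 3

Let $F,F'$ be invariant polynomials with values in $\mathbb V$ and norms $\prec1$. By Lemma 1, their operator norms are $\prec n^{-1/2}$. Formula (4) then gives

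$$\|6\mathcal H(F\otimes F')-F\otimes F'-F'\otimes F\|_{\rm op}\prec1/n. \tag{24}$$

Put $\tilde F=F-\Theta F$ and $\tilde F'=F'-\Theta F'$. The four matrices $\Theta F$, $\Theta F'$, $\tilde F$, $\tilde F'$ are again invariant polynomials with norms $\prec1$, so (24) applies to them too.

Starting from (8), define

$$U'=U-\sum_\nu c_\nu\,\mathcal H(\tilde F_\nu\otimes\tilde F_\nu').$$

Equivalently,

$$U'=U_1+\sum_\nu c_\nu\big[\mathcal H(\Theta F_\nu\otimes F'_\nu)+\mathcal H(\tilde F_\nu\otimes\Theta F'_\nu)\big].$$

Each product in this sum has a factor in $\mathbb Q$. By (24), the compression of its harmonic projection to $\mathbb Q^\perp$ has operator norm $\prec1/n\le m^{-1/2}$. This proves the first bound in (11).

For the second bound, $P\tilde F=(P-\Theta)F$ has norm $\prec\eta$, so $\sum_i\langle\tilde F,q_i\rangle^2\prec\eta^2$. The same holds for $\tilde F'$. Applying (24) to each $q_i$ yields

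$$\sum_i\big\|\mathcal H(\tilde F\otimes\tilde F')(q_i)\big\|^2\prec\eta^2+m/n^2=2\eta^2.$$

Summing over the boundedly many $\nu$ completes the proof. □

## Appendix V
## Proof of Theorem 3

Define $\mathcal M\gamma=\sum_i\gamma_ia_ia_i^T$, and define $\mathcal M'$ from $\boldsymbol A'$ in the same way. Rank-one matrices span the symmetric matrices. Hence, for $m\ge n(n+1)/2$, the map $\mathcal M$ is onto outside a proper algebraic set of matrices $\boldsymbol A$.

Let $\gamma$ be uniform on $[1,2]^m$. Given $\gamma$, let the sources be independent centered Gaussian variables with variances $\gamma_i$. Their fourth moments pair up, and $\boldsymbol W=3\,\mathbb E\gamma\gamma^T$ is positive definite.

For $\boldsymbol A'$ close to $\boldsymbol A$, the map $\mathcal M'$ is also onto. Put

$$\gamma'=\gamma+\mathcal M'^{+}(\mathcal M-\mathcal M')\gamma.$$

This linear map of $\gamma$ is close to the identity, so it is invertible and keeps all coordinates positive on $[1,2]^m$. The conditionally Gaussian sources with variances $\gamma'$ therefore also satisfy Assumption 1. Since $\mathcal M'\gamma'=\mathcal M\gamma$, both models produce the same mixture of centered Gaussian distributions. □
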